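# Exact Convergence Conditions for the Inertial Douglas-Rachford Algorithm with Weights of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pesquet and Pustelnik proved that their inertial Douglas-Rachford algorithm converges when the inertia parameters are constant and the relaxation parameters are nonincreasing in a compact subset of $]0,2[$. We allow variable relaxations $\lambda_n\in[0,2]$ and variable inertia parameters $\varepsilon_{i,n}\in[0,\overline\varepsilon]$, $\overline\varepsilon<1$, and we assume that the weights $\mu_{i,n}=\lambda_n\varepsilon_{i,n}/(1-\varepsilon_{i,n})$ have bounded variation. Within this class, the $i$-th resolvent output converges weakly to the $i$-th component of a solution, for all solvable problems in Hilbert spaces, if and only if $\sum_n\lambda_n(2-\lambda_n)=+\infty$ or $\lim_n\mu_{i,n}>0$. For finite dimensional problems, the necessary and sufficient condition is strictly weaker: $\sum_n\lambda_n(2-\lambda_n+\varepsilon_{i,n})=+\infty$. The assumption on the weights cannot be deleted. The sufficient conditions carry over to parallel algorithms for monotone inclusions and convex minimization.

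**Keywords:** Monotone operators, Douglas-Rachford algorithm, Peaceman-Rachford algorithm, inertia, parallel algorithms.

**Mathematical Subject Classifications:** 47H05, 47H25, 65K10, 90C25.

## 1 Introduction

Many parallel proximal methods are obtained by running the Douglas-Rachford algorithm in a product of Hilbert spaces. The underlying problem is

$$\text{find }\ \widetilde p\in\operatorname{zer}(A+B),\tag{1.1}$$

where $A=A_1\times\cdots\times A_m$ and $B$ are maximally monotone on $\mathcal H=\mathcal H_1\times\cdots\times\mathcal H_m$. Pesquet and Pustelnik [15] unified several such methods by means of the iteration

$$\begin{aligned}p_{i,n}&=J_{\gamma(1-\varepsilon_{i,n})A_i}\big((1-\varepsilon_{i,n})t_{i,n}+\varepsilon_{i,n}p_{i,n-1}\big),\qquad 1\le i\le m,\\ t_{n+1}&=t_n+\lambda_n\big(J_{\gamma B}(2p_n-t_n)-p_n\big).\end{aligned}\tag{1.2}$$

Their main result [15, Propositions 3.3 and 3.5] gives weak convergence, with summable errors, when $\varepsilon_{i,n}\equiv\varepsilon_i\in[0,1[$ and $0<\underline\lambda\le\lambda_{n+1}\le\lambda_n<2$.

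More is known without inertia, as they point out in [15, Remark 3.4]. The condition

$$\sum_{n\in\mathbb N}\lambda_n(2-\lambda_n)=+\infty\tag{1.3}$$

is then sufficient [3, 6, 17]. A necessary and sufficient condition of the same form was recently found in [16] for a noninertial scheme with two step sizes. The Peaceman-Rachford case $\lambda_n\equiv2$ needs additional properties, such as uniform monotonicity [7, 12]. The inertia in (1.2) acts as a proximal term. For related proximal multiplier methods with constant parameters, the results of [1, 5] at relaxation $2$ concern ergodic averages.

In this paper, we determine when (1.2) converges under the following standing assumption: $\lambda_n\in[0,2]$, $0\le\varepsilon_{i,n}\le\overline\varepsilon<1$, and the weights

$$\mu_{i,n}=\frac{\lambda_n\varepsilon_{i,n}}{1-\varepsilon_{i,n}}\tag{1.4}$$

have bounded variation in $n$. This covers the parameters of [15], as well as arbitrary relaxations in $[0,2]$ without inertia. Say that block $i$ *converges* if $(p_{i,n})_{n\in\mathbb N}$ converges weakly to the $i$-th component of a solution, whatever the initialization. We prove the following.

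- Block $i$ converges for all solvable problems if and only if (1.3) holds or $\lim_n\mu_{i,n}>0$.
- Block $i$ converges for all solvable finite dimensional problems if and only if $\sum_n\lambda_n(2-\lambda_n+\varepsilon_{i,n})=+\infty$.

For instance, the vanishing inertia $\varepsilon_{i,n}=1/(n+2)$ makes every block of the Peaceman-Rachford algorithm converge in finite dimension. In infinite dimension, no inertia sequence decreasing to zero gives this guarantee, however slow its decay.

Several classical ideas enter the proofs. The energy is that of [15], and summable changes of metric are a standard hypothesis [8]. Our averaging argument is modeled on nonlinear ergodic theory [2, 4, 14] and on Lorentz's almost convergence [13]. Errors are removed by comparison with exact orbits, as in [11]. In finite dimension, we combine recurrence on limit sets [9] with a trapping argument like those used for products of paracontractions [10]. The infinite dimensional counterexample is built on a Riesz product [19].

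Section 2 fixes the notation. Section 3 proves that the conditions are sufficient, and Section 4 that they are necessary. Sections 5 and 6 deal with the parallel algorithms for monotone inclusions and for convex minimization.

## 2 Notation

Let $(\mathcal H_i,\|\cdot\|_i)_{1\le i\le m}$ be real Hilbert spaces and let $\omega_1,\dots,\omega_m$ be positive. For $x_i\in\mathcal H_i$ we write $\|x_i\|=\omega_i^{1/2}\|x_i\|_i$. The product $\mathcal H$ has the norm given by $\|x\|^2=\sum_i\|x_i\|^2$ and the scalar product $\langle\cdot\mid\cdot\rangle$. Weak convergence is denoted by $\rightharpoonup$. The projection onto a closed subspace $V$ is $P_V$, and its normal cone operator is $N_V$.

The following facts can be found in [3]. If $A$ is maximally monotone, then $J_A=(\mathrm{Id}+A)^{-1}$ and $R_A=2J_A-\mathrm{Id}$ are nonexpansive, and

$$(\forall\varepsilon\in[0,1[)\qquad J_At=J_{(1-\varepsilon)A}\big((1-\varepsilon)t+\varepsilon J_At\big).\tag{2.1}$$

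Every nonexpansive map from $\mathcal H$ to $\mathcal H$ is the reflection $R_B$ of a maximally monotone operator $B$. Cartesian products of maximally monotone operators are maximally monotone. For $\gamma>0$, the set

$$F=\operatorname{Fix}(R_{\gamma B}R_{\gamma A})=\{p+\gamma u\mid u\in Ap,\ -u\in Bp\}$$

is closed, and $J_{\gamma A}(F)=\operatorname{zer}(A+B)$. Finally, if nonnegative sequences satisfy $\alpha_{n+1}+\beta_n\le\alpha_n+\xi_n$ and $\sum_n\xi_n<+\infty$, then $(\alpha_n)$ converges and $\sum_n\beta_n<+\infty$.

## 3 Convergence with variable relaxation and inertia

Let $A$ and $B$ be as in (1.1), let $\gamma>0$, and let $(a_n)$ and $(b_n)$ be error sequences in $\mathcal H$. We study the routine

$$\begin{array}{l}\text{Initialization}\\ \left\lfloor\ t_0\in\mathcal H,\ p_{-1}\in\mathcal H\right.\\ \text{For }n=0,1,\dots\\ \left\lfloor\begin{array}{l}\text{For }i=1,\dots,m\\ \quad\left\lfloor\ p_{i,n}=J_{\gamma(1-\varepsilon_{i,n})A_i}\big((1-\varepsilon_{i,n})t_{i,n}+\varepsilon_{i,n}p_{i,n-1}\big)+a_{i,n}\right.\\ y_n=J_{\gamma B}(2p_n-t_n)\\ t_{n+1}=t_n+\lambda_n(y_n+b_n-p_n).\end{array}\right.\end{array}\tag{3.1}$$

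The next assumption is in force throughout this section.

**Assumption 3.1** The parameters satisfy $\lambda_n\in[0,2]$ and $\varepsilon_{i,n}\in[0,\overline\varepsilon]$ for some $\overline\varepsilon\in]0,1[$. The weights (1.4) satisfy $\sum_n\eta_n<+\infty$, where $\eta_n=\max_i|\mu_{i,n+1}-\mu_{i,n}|$.

We set $\mu_i=\lim_n\mu_{i,n}$ and $\overline\sigma=\overline\varepsilon/(1-\overline\varepsilon)$. Let $S_n$, $M_n$ and $M$ be the operators which multiply block $i$ by $\varepsilon_{i,n}/(1-\varepsilon_{i,n})$, $\mu_{i,n}$ and $\mu_i$, respectively. Thus $M_n=\lambda_nS_n$ and $\|M_n\|\le\overline\sigma\lambda_n$. We write $|x|_n^2=\langle x\mid M_nx\rangle$.

An index $n$ is *short* if $\lambda_n\le1$, and *long* otherwise. An *orbit* is a sequence $(t_n,p_{n-1})_{n\ge N}$ which satisfies the recursion (3.1) from some index $N$ on. It is *exact* if its errors vanish. In the lemmas and proofs we take $\gamma=1$, which amounts to rescaling $A$ and $B$, and we set $T=R_BR_A$.

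With a pair $(t,e)\in\mathcal H^2$ we associate

$$p=J_A(t-e),\quad y=J_B(2p-t),\quad r=y-p,\quad u=t-e-p\in Ap,\quad v=p-t-r\in By.\tag{3.2}$$

Expanding the scalar products gives

$$\langle u\mid p\rangle+\langle v\mid y\rangle=-\langle t\mid r\rangle-\|r\|^2-\langle e\mid p\rangle.\tag{3.3}$$

Only the linear relations in (3.2) are used here. Hence (3.3) also holds for the differences, marked by hats, between the vectors associated with two pairs. By monotonicity,

$$\langle\widehat t\mid\widehat r\rangle+\|\widehat r\|^2+\langle\widehat e\mid\widehat p\rangle\le0.\tag{3.4}$$

For an exact orbit, set $d_n=p_n-p_{n-1}$ and $e_n=S_nd_n$. The definition of $p_n$ is equivalent to $t_n-e_n-p_n\in Ap_n$. So $p_n$ and $y_n$ are associated with $(t_n,e_n)$, and we define $r_n,u_n,v_n$ by (3.2). The vectors $p$ and $r$ associated with $(t_n,0)$ are

$$\pi_n=J_At_n,\qquad\rho_n=(Tt_n-t_n)/2.$$

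We begin with a version of the energy estimate of [15, Lemma 3.2].

**Lemma 3.2** *Every exact orbit satisfies*

$$\|t_{n+1}\|^2+|p_n|_n^2+|d_n|_n^2+\lambda_n(2-\lambda_n)\|r_n\|^2+2\lambda_n\big(\langle u_n\mid p_n\rangle+\langle v_n\mid y_n\rangle\big)=\|t_n\|^2+|p_{n-1}|_n^2.\tag{3.5}$$

*The difference of two exact orbits satisfies the same identity, and the last term on the left is then nonnegative. Moreover,*

$$\|p_{i,n}-\pi_{i,n}\|\le\|e_{i,n}\|,\qquad\|r_n-\rho_n\|\le\|p_n-\pi_n\|\le\|e_n\|,\tag{3.6}$$

$$\|p_{i,n}-\pi_{i,n}\|\le\overline\varepsilon\big(\|p_{i,n-1}-\pi_{i,n-1}\|+\|\pi_{i,n}-\pi_{i,n-1}\|\big).\tag{3.7}$$

*Proof.* Multiply (3.3) by $2\lambda_n$, and use $t_{n+1}=t_n+\lambda_nr_n$ together with

$$2\lambda_n\langle e_n\mid p_n\rangle=|p_n|_n^2-|p_{n-1}|_n^2+|d_n|_n^2.$$

This gives (3.5), and the same computation applies to differences. Since $2r_n=R_B(2p_n-t_n)-t_n$, (3.6) follows from the nonexpansivity of $J_{A_i}$ and $R_B$. By (2.1), $\|p_{i,n}-\pi_{i,n}\|\le\varepsilon_{i,n}\|p_{i,n-1}-\pi_{i,n}\|$, which implies (3.7). □

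The following stability property does not require the weights to stay away from zero.

**Lemma 3.3** *Let hats denote the difference between an orbit with errors $(a_n,b_n)$ and an exact orbit, both starting at index $N$. Set*

$$\delta=\|\widehat t_N\|+\|\widehat p_{N-1}\|,\quad\alpha=\sup_{n\ge N}\|a_n\|,\quad\Delta=\sum_{n\ge N}\lambda_n(\|a_n\|+\|b_n\|),\quad H=\sum_{n\ge N}\eta_n,$$

*and suppose that $\alpha$ and $\Delta$ are finite. There is a constant $C$, depending only on $\overline\varepsilon$ and $\sum_{n\ge0}\eta_n$, such that for every $n\ge N$*

$$\|\widehat t_n\|\le C\big(\delta+\Delta+\sqrt{\alpha\Delta}+\alpha\sqrt H\big),\tag{3.8}$$

$$\|\widehat t_n\|+\|\widehat p_n\|\le C(\delta+\Delta+\alpha).\tag{3.9}$$

*In (3.8), the sum defining $\Delta$ may be restricted to the indices smaller than $n$.*

*Proof.* Let $\chi_n=\|\widehat p_{N-1}\|+\max_{N\le k\le n}\|\widehat t_k\|$. From $\|\widehat p_n\|\le\|\widehat t_n\|+\overline\varepsilon\|\widehat p_{n-1}\|+\alpha$ we get by induction

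$$\|\widehat p_n\|\le(\chi_n+\alpha)/(1-\overline\varepsilon).\tag{3.10}$$

Set $\Delta_n=\lambda_n(\|a_n\|+\|b_n\|)$ and $W_n=\|\widehat t_n\|^2+|\widehat p_{n-1}|_n^2$. We have

$$t_{n+1}=(1-\lambda_n/2)t_n+(\lambda_n/2)R_B(2p_n-t_n)+\lambda_nb_n.$$

Hence an exact step from $(t_n,p_{n-1})$ gives a point within $\Delta_n$ of $t_{n+1}$, together with $p_n-a_n$. Apply Lemma 3.2 to this step, and use the inequality $\|x\|^2\le\|x-z\|^2+2\|x\|\|z\|$ and its analogue for $|\cdot|_n$. We obtain

$$W_{n+1}\le W_n+\eta_n\|\widehat p_n\|^2+2\Delta_n\big(\|\widehat t_{n+1}\|+\overline\sigma\|\widehat p_n\|\big).$$

Summing and using (3.10) gives, for some $c$ depending only on $\overline\varepsilon$,

$$\chi_{n+1}^2\le c\Big(\delta^2+\alpha^2H+\alpha\Delta+\Delta\chi_{n+1}+\sum_{k=N}^n\eta_k\chi_k^2\Big).$$

Since $c\Delta\chi_{n+1}\le(\chi_{n+1}^2+c^2\Delta^2)/2$, the discrete Gronwall inequality bounds $\chi_n$ by the right-hand side of (3.8). With (3.10), this also gives (3.9). The last assertion holds because $t_n$ does not depend on the errors of index $n$ or larger. □

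When $\sum_n\lambda_n=+\infty$, a *window sequence* is a sequence of finite intervals $I_k\subset\mathbb N$ such that $\min I_k\to+\infty$ and $\Lambda_k=\sum_{n\in I_k}\lambda_n\to+\infty$. We say that $(x_n)$ *almost converges* to $x$ if $\Lambda_k^{-1}\sum_{n\in I_k}\lambda_nx_n\rightharpoonup x$ for every window sequence. We say that $(x_n)$ is *slowly varying* if, for every $\Lambda>0$,

$$\max_{k\in I(n,\Lambda)}\|x_k-x_n\|\to0,\qquad\text{where }I(n,\Lambda)=\Big\{k\ge n\ \Big|\ \sum_{j=n}^{k-1}\lambda_j\le\Lambda\Big\}.$$

A slowly varying sequence which almost converges to $x$ converges weakly to $x$. Indeed, the maximum still tends to zero if $\Lambda$ grows slowly enough to $+\infty$ with $n$, and the intervals $I(n,\Lambda)$ then form a window sequence.

**Lemma 3.4** *Suppose that $F\ne\varnothing$ and $\sum_n\lambda_n=+\infty$. Every exact orbit has the following properties.*

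(i) *All the sequences associated with it are bounded, and*

$$\sum_n\Big(|d_n|_n^2+|d_{n+1}|_n^2+\lambda_n\|e_n\|^2+\lambda_n(2-\lambda_n)\|r_n\|^2\Big)<+\infty.\tag{3.11}$$

(ii) *There is $\widetilde t\in F$ such that $(t_n)$ almost converges to $\widetilde t$ and $(p_n)$ almost converges to $J_A\widetilde t$.*

*Proof.* (i) For $t\in F$, the constant sequence $(t,J_At)$ is an exact orbit, so boundedness follows from Lemma 3.3. Set $W_n(t)=\|t_n-t\|^2+|p_{n-1}-J_At|_n^2$. By Lemma 3.2,

$$W_{n+1}(t)+|d_n|_n^2+\lambda_n(2-\lambda_n)\|r_n\|^2\le W_n(t)+O(\eta_n).$$

Thus $(W_n(t))$ converges, and the first and last terms in (3.11) are summable. For the other two, note that $|d_{n+1}|_n^2\le|d_{n+1}|_{n+1}^2+O(\eta_n)$ and $\lambda_n\|e_n\|^2\le\overline\sigma|d_n|_n^2$.

(ii) There is a constant $c$ such that, for every finite interval $I$,

$$\Big\|\sum_{n\in I}\lambda_nr_n\Big\|\le c,\qquad\Big\|\sum_{n\in I}\lambda_ne_n\Big\|\le c,\qquad\sum_{n\in I}\lambda_n\big(\langle u_n\mid p_n\rangle+\langle v_n\mid y_n\rangle\big)\le c.\tag{3.12}$$

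The first sum telescopes. The second is $\sum_{n\in I}M_n(p_n-p_{n-1})$, which is bounded by summation by parts. The third bound is obtained by summing (3.5) and using $\sum_n\eta_n<+\infty$.

Suppose that the averages of $(t_n,p_n)$ along some window sequence converge weakly to $(t,p)$, and set $u=t-p$. By (3.12), the averages of $y_n$, $u_n$ and $v_n$ converge weakly to $p$, $u$ and $-u$. For $x^*\in Ax$ and $z^*\in Bz$, we average the inequality

$$\langle p_n-x\mid u_n-x^*\rangle+\langle y_n-z\mid v_n-z^*\rangle\ge0$$

and pass to the limit, using the third bound in (3.12). Since $\langle p\mid u\rangle+\langle p\mid-u\rangle=0$, the result is

$$\langle p-x\mid u-x^*\rangle+\langle p-z\mid-u-z^*\rangle\ge0.$$

The maximality of $A\times B$ gives $u\in Ap$ and $-u\in Bp$. Hence $t\in F$ and $p=J_At$.

Let $(t',p')$ be another such limit, possibly along another window sequence. The sequence $(W_n(t')-W_n(t))$ converges, $M_n\to M$, and $Md_n\to0$ by (3.11). Therefore

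$$\langle t_n\mid t-t'\rangle+\langle p_n\mid M(p-p')\rangle$$

converges. Averaging along the two window sequences and subtracting, we get $\|t-t'\|^2+\langle p-p'\mid M(p-p')\rangle=0$. So $t=t'$, and then $p=p'$. The averages are bounded and have only one possible weak cluster point, which proves (ii). □

Without inertia, $(\|\rho_n\|)$ is nonincreasing. We replace this property by following $\rho_n$ at short indices and $r_n$ at long ones.

**Lemma 3.5** *If $F\ne\varnothing$ and (1.3) holds, then $\rho_n\to0$ along every exact orbit.*

*Proof.* Set $s_n=\rho_n$ if $n$ is short, and $s_n=r_n$ if $n$ is long. By (3.6) and (3.11), $s_n-\rho_n\to0$ and $\sum_n\lambda_n(2-\lambda_n)\|s_n\|^2<+\infty$. It suffices to bound $\|s_{n+1}\|^2-\|s_n\|^2$ from above by a summable sequence. Indeed, $(\|s_n\|)$ then converges, and its limit is zero by (1.3).

*Suppose that $n$ is long.* Let $e'=e_{n+1}$ if $n+1$ is long, and $e'=0$ otherwise. Set $d'=J_A(t_{n+1}-e')-p_n$. In both cases $\langle e'\mid d'\rangle\ge0$, and (3.6) gives $\|d'_i\|\le(1+\overline\sigma)\|d_{i,n+1}\|$ for every $i$. Apply (3.4) to $(t_{n+1},e')$ and $(t_n,e_n)$. As $\lambda_n\le2$,

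$$\frac{\lambda_n}2\big(\|s_{n+1}\|^2-\|s_n\|^2\big)\le\lambda_n\langle s_n\mid s_{n+1}-s_n\rangle+\|s_{n+1}-s_n\|^2\le\langle e_n\mid d'\rangle.$$

Since $e_n=M_nd_n/\lambda_n$ and $\lambda_n>1$, it follows that

$$\|s_{n+1}\|^2-\|s_n\|^2\le2(1+\overline\sigma)|d_n|_n|d_{n+1}|_n.$$

The right-hand side is summable by (3.11).

*Suppose that $n$ is short.* Set $w=\rho_{n+1}-\rho_n$. Applied to $(t_{n+1},0)$ and $(t_n,0)$, (3.4) gives $\|w\|^2\le-\lambda_n\langle r_n\mid w\rangle$. In particular $\|w\|\le\lambda_n\|r_n\|$. If $\lambda_n>0$, then $2/\lambda_n-1\ge1/\lambda_n$, and (3.6) yields

$$\|\rho_{n+1}\|^2-\|\rho_n\|^2\le2\|e_n\|\|w\|-\Big(\frac2{\lambda_n}-1\Big)\|w\|^2\le\lambda_n\|e_n\|^2.$$

The final bound is trivial if $\lambda_n=0$. This settles the case where $n+1$ is short.

If $n+1$ is long, we must also account for

$$\|s_{n+1}\|^2-\|\rho_{n+1}\|^2\le2\|\rho_{n+1}\|\|e_{n+1}\|+\lambda_{n+1}\|e_{n+1}\|^2.$$

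In this case $\|\rho_{n+1}\|\le2\|r_n\|+\|e_n\|$ and

$$\|e_{n+1}\|\le\|M_{n+1}d_{n+1}\|\le\sqrt{\overline\sigma\lambda_n}\,|d_{n+1}|_n+\eta_n\|d_{n+1}\|.$$

By (3.11), $\lambda_n(\|r_n\|^2+\|e_n\|^2)$ is summable over the short indices. Boundedness and the Cauchy-Schwarz inequality now show that the additional terms are summable. □

When (1.3) fails, we compare the algorithm with the plain Peaceman-Rachford iteration.

**Lemma 3.6** *Let $x\in\mathcal H$ and $N\in\mathbb N$. For $n\ge N$, let $\kappa_n$ be the number of long indices in $[N,n[$, and set*

$$\overline t_n=T^{\kappa_n}x,\qquad\overline p_n=J_A\overline t_n,\qquad\overline p_{N-1}=J_Ax.$$

*This is an orbit whose errors satisfy $\|a_n\|\le\|Tx-x\|$ and*

$$\lambda_n\|a_{j,n}\|\le\mu_{j,n}\|\overline p_{j,n}-\overline p_{j,n-1}\|\le\mu_{j,n}\|Tx-x\|,\qquad\lambda_n\|b_n\|\le\lambda_n(2-\lambda_n)\|Tx-x\|.$$

*Proof.* By nonexpansivity, $\|T\overline t_n-\overline t_n\|$ and $\|\overline p_n-\overline p_{n-1}\|$ are at most $\|Tx-x\|$. By (2.1), the required error $a_n$ satisfies $\|a_{j,n}\|\le\varepsilon_{j,n}\|\overline p_{j,n}-\overline p_{j,n-1}\|$. With $\overline\rho_n=(T\overline t_n-\overline t_n)/2$, take $b_n=-\overline\rho_n$ if $n$ is short, and $b_n=(2/\lambda_n-1)\overline\rho_n$ if $n$ is long. □

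**Lemma 3.7** *Suppose that $\mathcal H$ is finite dimensional, $F\ne\varnothing$, and $\sum_n\lambda_n(2-\lambda_n)<+\infty$. If $\sum_n\mu_{i,n}=+\infty$, then $(p_{i,n})$ converges along every exact orbit.*

*Proof.* *Step 1: a recurrent limit set.* The sums of $\lambda_n$ and of every $\mu_{j,n}$ over the short indices are finite. So there are infinitely many long indices, and Lemma 3.4 applies. Along the long indices, $\lambda_n\to2$ and $e_n\to0$. By (3.6), we get along these indices

$$p_n-J_At_n\to0,\qquad t_{n+1}-Tt_n\to0.\tag{3.13}$$

If $n'$ is the first long index after $n$, then $t_{n'}-t_{n+1}\to0$, because $(r_n)$ is bounded. The set $\Omega$ of cluster points of $(t_n)$ along the long indices is therefore nonempty, compact, and mapped into itself by $T$. By Zorn's lemma, it contains a minimal set $\Omega_0$ with these three properties. For every $t\in\Omega_0$, minimality implies that $(T^lt)_{l\ge0}$ is dense in $\Omega_0$.

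Set $\varphi_j(t)=\|(J_ATt-J_At)_j\|$, and let $K$ be the set of those $j$ for which $\varphi_j$ vanishes on $\Omega_0$. For $j\notin K$, the open sets $\{\varphi_j\circ T^l>0\}$ cover $\Omega_0$. By compactness, there are $\ell\ge1$ and $c>0$ such that

$$(\forall j\notin K)(\forall t\in\Omega_0)\qquad\max_{0\le l<\ell}\varphi_j(T^lt)\ge c.\tag{3.14}$$

If $\mu_j>0$, then only finitely many indices are short and $d_{j,n}\to0$. In that case (3.13) gives $\varphi_j(t_n)\to0$, so $j\in K$. Consequently,

$$\nu_n:=\sum_{j\notin K}\mu_{j,n}\to0.$$

*Step 2: comparison.* Fix $x\in\Omega_0$ and an infinite set $\mathcal N$ of long indices along which $t_N\to x$. For $N\in\mathcal N$, consider the orbit of Lemma 3.6. We have $\overline t_n\in\Omega_0$ and, for $j\in K$, $\overline p_{j,n}=(J_Ax)_j$. Therefore

$$\lambda_n(\|a_n\|+\|b_n\|)\le\big(\nu_n+\lambda_n(2-\lambda_n)\big)\|Tx-x\|.$$

Apply (3.8) from index $N+1$. The initial discrepancy $\|t_{N+1}-Tx\|+\|p_N-J_Ax\|$ tends to zero along $\mathcal N$, by (3.13). We obtain a constant $C'$ independent of $N$, and numbers $\delta_N$ tending to zero along $\mathcal N$, such that

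$$(\forall n>N)\qquad\|t_n-\overline t_n\|\le\delta_N+\psi\Big(\sum_{k=N+1}^{n-1}\nu_k\Big),\qquad\text{where }\psi(s)=C'(s+\sqrt s).\tag{3.15}$$

*Step 3: $(\nu_n)$ is summable.* For $j\notin K$, let $Z_j$ be the set of indices $k$ which are short or satisfy $\|d_{j,k}\|\ge c/3$. By (3.11) and Step 1, $\sum_{k\in Z_j}\mu_{j,k}<+\infty$. Let $Z_j'$ be the set of those $n$ for which $[n,n+\ell]$ meets $Z_j$. Then

$$\sum_{n\in Z'_j}\mu_{j,n}\le(\ell+1)\sum_{k\in Z_j}\mu_{j,k}+\ell\sum_n\eta_n<+\infty.\tag{3.16}$$

Suppose that $\sum_n\nu_n=+\infty$, and choose $s>0$ with $\psi(2s)\le c/6$. For $N\in\mathcal N$, let $N'$ be the first index such that $\sum_{k=N+1}^{N'}\nu_k\ge s$. Since $\nu_n\to0$, we have $\sum_{k=N+1}^{N'+\ell}\nu_k\le2s$ for large $N$. By (3.13) and (3.15), for large $N$,

$$\|p_k-\overline p_k\|\le c/3\quad\text{for every long }k\in\,]N,N'+\ell].$$

Let $n\in\,]N,N']$ and $j\notin K$. If $[n,n+\ell]$ contains a short index, then $n\in Z_j'$. Otherwise, $\overline t_{n+l}=T^l\overline t_n$ for $0\le l\le\ell$, and (3.14) provides $k\in\,]n,n+\ell]$ with $\|\overline p_{j,k}-\overline p_{j,k-1}\|\ge c$. Then $\|d_{j,k}\|\ge c/3$, and again $n\in Z'_j$. It follows that

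$$s\le\sum_{j\notin K}\ \sum_{n\in Z'_j,\ n>N}\mu_{j,n}$$

for all large $N\in\mathcal N$, which contradicts (3.16).

*Step 4: conclusion.* Since $\sum_n\mu_{i,n}=+\infty$, Step 3 shows that $i\in K$. By (3.15), for every $N\in\mathcal N$,

$$\limsup_n\|\pi_{i,n}-(J_Ax)_i\|\le\delta_N+\psi\Big(\sum_{k>N}\nu_k\Big).$$

Letting $N\to+\infty$ gives $\pi_{i,n}\to(J_Ax)_i$. Finally, (3.7) gives $p_{i,n}-\pi_{i,n}\to0$. □

We come to the main result.

**Proposition 3.8** *Let $(t_n)$, $(p_n)$ and $(y_n)$ be generated by (3.1) under Assumption 3.1. Assume in addition that*

(i) $\operatorname{zer}(A+B)\ne\varnothing$;

(ii) $\sum_n\lambda_n=+\infty$;

(iii) $\sum_n\lambda_n(\|a_n\|+\|b_n\|)<+\infty$ *and* $a_n\to0$.

*Then there is $\widetilde t\in F$ such that, with $\widetilde p=J_{\gamma A}\widetilde t\in\operatorname{zer}(A+B)$, the following hold.*

(a) *If $\sum_n\lambda_n(2-\lambda_n)=+\infty$, then $t_n\rightharpoonup\widetilde t$, $p_n\rightharpoonup\widetilde p$ and $y_n\rightharpoonup\widetilde p$.*

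(b) *For every $i$ such that $\mu_i>0$, $p_{i,n}\rightharpoonup\widetilde p_i$.*

(c) *If $\mathcal H$ is finite dimensional, then $p_{i,n}\to\widetilde p_i$ for every $i$ such that $\sum_n\lambda_n(2-\lambda_n+\varepsilon_{i,n})=+\infty$.*

*Proof.* Consider first an exact orbit, and let $\widetilde t$ be given by Lemma 3.4.

(a) For $k\in I(n,\Lambda)$, (3.6) and the Cauchy-Schwarz inequality give

$$\|t_k-t_n\|\le\Lambda\sup_{j\ge n}\|\rho_j\|+\Big(\Lambda\sum_{j\ge n}\lambda_j\|e_j\|^2\Big)^{1/2}.$$

By Lemma 3.5 and (3.11), $(t_n)$ is slowly varying, and so is $(\pi_n)$. Taking $\Lambda=2$ shows that $\pi_n-\pi_{n-1}\to0$, whence $p_n-\pi_n\to0$ by (3.7). Thus $(p_n)$ is slowly varying too, and $r_n\to0$ by (3.6). Lemma 3.4(ii) gives the three limits.

(b) Since $\lambda_n\ge\mu_{i,n}/\overline\sigma$, we have $\liminf\lambda_n>0$. For fixed $\Lambda$, the sets $I(n,\Lambda)$ therefore have bounded cardinality. Also $d_{i,n}\to0$ by (3.11). So $(p_{i,n})$ is slowly varying, and Lemma 3.4(ii) applies.

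(c) If (1.3) holds, use (a). Otherwise $\sum_n\mu_{i,n}=+\infty$, and $(p_{i,n})$ converges by Lemma 3.7. Its limit is $\widetilde p_i$ by Lemma 3.4(ii).

Now allow errors. Let $(t_n^N,p_{n-1}^N)_{n\ge N}$ be the exact orbit issued from $(t_N,p_{N-1})$, and let $\widetilde t^N\in F$ be the corresponding point. By (3.9) and (iii),

$$\zeta_N:=\sup_{n\ge N}\big(\|t_n-t_n^N\|+\|p_n-p_n^N\|\big)\to0.$$

Averaging along a window sequence gives $\|\widetilde t^N-\widetilde t^{N'}\|\le\zeta_N+\zeta_{N'}$. Hence $\widetilde t^N$ converges strongly to some $\widetilde t\in F$. In each of the three cases, for every unit vector $z$ supported on block $i$,

$$\limsup_n|\langle p_n-J_A\widetilde t\mid z\rangle|\le\zeta_N+\|\widetilde t^N-\widetilde t\|.$$

The right-hand side tends to zero as $N\to+\infty$. In case (a), the same argument applies to $t_n$, and to $y_n$ because $\|y_n-y_n^N\|\le2\zeta_N$. □

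**Remark 3.9**

(i) With constant inertia parameters, Assumption 3.1 holds whenever $(\lambda_n)$ has bounded variation in $[0,2]$. So (a) contains [15, Propositions 3.3 and 3.5]. It also allows nonmonotone relaxations and the limits $0$ and $2$.

(ii) An arbitrary sequence $(\lambda_n)$ in $[\underline\lambda,2]$, $\underline\lambda>0$, can be used if the inertia is matched to it. The choice $\varepsilon_{i,n}=\mu_i/(\mu_i+\lambda_n)$ with $\mu_i>0$ makes the weights constant, and (b) applies.

(iii) In (c), the weights of different blocks need not be comparable, and the other blocks need no inertia at all.

## 4 Necessity of the conditions

The examples below have $m=1$ and $\gamma=1$, and the block index is omitted. They cover the general case after rescaling the operators and taking the other blocks equal to $\{0\}$. We identify the plane with $\mathbb C$, whose imaginary unit is $\imath$. In every example, $0\in\operatorname{zer}(A+B)$ and the orbit is exact and starts at index $0$.

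**Proposition 4.1** *Let the parameters satisfy Assumption 3.1 and $\sum_n\lambda_n(2-\lambda_n)<+\infty$.*

(i) *There is a planar problem with $F=\{0\}$ and an orbit such that $\inf_n\|t_n\|>0$.*

(ii) *If $\sum_n\mu_n<+\infty$, there is a planar problem with $\operatorname{zer}(A+B)=\{0\}$ and an orbit such that $\inf_n\|p_n\|>0$.*

(iii) *If $\sum_n\mu_n=+\infty$ and $\mu_n\to0$, there is a problem in a separable Hilbert space and an orbit such that $(p_n)$ does not converge weakly.*

*Proof.* (i) Take $A=N_{\{0\}}$, $B=\imath\,\mathrm{Id}$ and $t_0=1$. Then $T=\imath\,\mathrm{Id}$, $p_n=0$, and

$$|t_{n+1}|^2=\big(1-\lambda_n(2-\lambda_n)/2\big)|t_n|^2.$$

The factors are at least $1/2$ and their product is positive.

(ii) Take $A=0$ and $R_B=\zeta\,\mathrm{Id}$, where $|\zeta|=1$ and $\zeta\ne1$. Then $T=\zeta\,\mathrm{Id}$, so $0$ is the only solution. The orbit of Lemma 3.6 with $x=1$ and $N=0$ satisfies $|\overline p_n|=1$, and its errors satisfy $\alpha+\Delta=O(|\zeta-1|)$. By (3.9), the exact orbit issued from $t_0=p_{-1}=1$ has $|p_n|\ge1/2$ for all $n$ when $\zeta$ is close to $1$.

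(iii) There are infinitely many long indices, since $\mu_n$ is summable over the short ones. Let $q\ge1$ and $(h_k)_{k\ge1}$ be integers, to be chosen below, with $h_1\ge4q$ and $h_{k+1}\ge8h_k$.

The Riesz product $\prod_k(1+\cos h_k\theta)$ defines a probability measure $\tau$ on the circle [19, Chapter V, §7]. Its Fourier coefficient $\widehat\tau(j)$ equals $2^{-\sum_k|\epsilon_k|}$ if $j$ is a finite sum $\sum_k\epsilon_kh_k$ with $\epsilon_k\in\{-1,0,1\}$, and it is zero otherwise. The positive integers $j$ whose last nonzero digit is $\epsilon_k$ lie in $]h_k/2,3h_k/2[$, and their coefficients add up to $2^{k-2}$.

Let $\mathcal H$ be the complex space $L^2(\tau)$, regarded as a real Hilbert space, and let $U$ be multiplication by $\exp(\imath\theta)$. The functions $1,U1,\dots,U^q1$ are orthonormal. Hence

$$x=q^{-1/2}\sum_{j=0}^{q-1}U^j1\quad\text{satisfies}\quad\|x\|=1,\quad\|Ux-x\|=\sqrt{2/q}.$$

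Take $A=N_{\mathbb Rx}$ and $R_B=UR_A$, so that $T=U$. The orbit of Lemma 3.6 with $N=0$ has $\overline p_n=g_{\kappa_n}x$, where

$$g_l=\langle U^lx\mid x\rangle=\frac1q\sum_{j,j'=0}^{q-1}\widehat\tau(l+j-j').$$

The description of $\widehat\tau$ gives

$$g_{h_k}\ge\frac12,\qquad g_{2h_k}=0,\qquad|g_l-g_{l-1}|\le\frac1q\sum_{j=l-q}^{l+q-1}\widehat\tau(j).\tag{4.1}$$

Set $w_l=\sup_{n\ge l}\mu_n$, which decreases to zero. For each $l\ge1$, there is exactly one $n$ with $\kappa_{n-1}=l-1$ and $\kappa_n=l$, and it satisfies $n\ge l$. By Lemma 3.6 and (4.1),

$$\sum_n\lambda_n\|a_n\|\le\sum_{l\ge1}w_l|g_l-g_{l-1}|\le\frac1q\sum_{l=1}^qw_l+\sum_{k\ge1}2^{k-1}w_{\lceil h_k/4\rceil}.$$

Moreover, $\sup_n\|a_n\|$ and $\sum_n\lambda_n\|b_n\|$ are $O(q^{-1/2})$, uniformly in $(h_k)$. We can therefore make $\alpha+\Delta$ arbitrarily small, by choosing first $q$ large and then $(h_k)$ rapidly increasing.

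The constant in (3.9) depends neither on the space nor on the operators. So we can ensure that the exact orbit issued from $t_0=p_{-1}=x$ satisfies $\|p_n-\overline p_n\|\le1/8$ for all $n$. Since $(\kappa_n)$ takes every value in $\mathbb N$, (4.1) shows that $\langle p_n\mid x\rangle$ is infinitely often at least $3/8$ and infinitely often at most $1/8$. □

Since $\lambda_n\varepsilon_{i,n}\le\mu_{i,n}\le\lambda_n\varepsilon_{i,n}/(1-\overline\varepsilon)$, Propositions 3.8 and 4.1 give the announced characterization.

**Corollary 4.2** *Let the parameters satisfy Assumption 3.1, fix $i$, and consider (3.1) without errors.*

(i) *The sequence $(t_n)$ converges weakly to a point of $F$, for all solvable problems and all initializations, if and only if (1.3) holds.*

(ii) *Block $i$ converges for all solvable problems if and only if (1.3) holds or $\mu_i>0$.*

(iii) *Block $i$ converges for all solvable finite dimensional problems if and only if $\sum_n\lambda_n(2-\lambda_n+\varepsilon_{i,n})=+\infty$.*

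We do not claim that Assumption 3.1 is itself necessary. The next result shows, however, that neither the bounded variation nor the bound $\lambda_n\le2$ can simply be deleted. In particular, (1.3) alone is insufficient for every constant positive inertia.

**Proposition 4.3** *Let $\varepsilon_n\equiv\varepsilon\in[0,1[$. In each of the following cases, there is a solvable linear problem in dimension at most two with an orbit such that $(p_n)$ is unbounded.*

(i) *$\varepsilon>0$, and $(\lambda_n)$ alternates between two distinct values $\lambda_0,\lambda_1\in\,]0,2]$.*

(ii) *$\lambda_n\equiv\lambda>2$.*

*Proof.* Set $\sigma=\varepsilon/(1-\varepsilon)$.

(i) Let $\beta=1+\imath$ and $\zeta=\exp(\imath\phi)$, with $\phi$ real and small. Take $A=\imath\,\mathrm{Id}$ and $R_B=\imath\zeta\,\mathrm{Id}$. Then $e_n=t_n-\beta p_n$, and the recursion reads

$$t_{n+1}-t_n=\frac{\lambda_n}2\big((\zeta-1)t_n-\zeta\beta e_n\big),\qquad(\beta+\sigma)e_{n+1}=\sigma(e_n+t_{n+1}-t_n).\tag{4.2}$$

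Every pair $(t_0,e_0)$ arises from some $p_{-1}$, since $\sigma>0$. For $\phi=0$, the matrix of two steps is triangular. Its eigenvalues are $1$, with eigenvector $(1,0)$, and

$$\Big(\frac\sigma{\beta+\sigma}\Big)^2\Big(1-\frac{\lambda_0\beta}2\Big)\Big(1-\frac{\lambda_1\beta}2\Big),$$

which has modulus less than $1$. The simple eigenvalue $1$ thus extends to an analytic eigenvalue $z(\phi)$, with an analytic eigenvector $(t_0,e_0)=(1,O(\phi))$.

Along the corresponding orbit, write $\beta e_n=\imath\phi(1-x_n)+O(\phi^2)$ for $n=0,1,2$. Then $x_2=x_0$. For $n=0,1$, (4.2) gives $t_{n+1}-t_n=\imath\phi\lambda_nx_n/2+O(\phi^2)$ and

$$2x_{n+1}+\sigma\overline\beta(x_{n+1}-x_n)+\sigma\lambda_nx_n=2.$$

Set $X=x_0+x_1$, $Y=x_0-x_1$ and $\lambda_\pm=(\lambda_0\pm\lambda_1)/2$. Adding and subtracting the two equations gives

$$(2+\sigma\lambda_+)X+\sigma\lambda_-Y=4,\qquad(2+2\sigma\overline\beta-\sigma\lambda_+)Y=\sigma\lambda_-X.$$

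If $X$ were real, the first equation would make $Y$ real. The second would then force $Y=0$ and $X=0$, contradicting the first. Hence $\operatorname{Im}X\ne0$. Now

$$z(\phi)=t_2=1+\imath\phi(2-X)/\sigma+O(\phi^2),$$

so $|z(\phi)|^2=1+2\phi\operatorname{Im}X/\sigma+O(\phi^2)$. This exceeds $1$ for small $\phi$ of the appropriate sign. Since $p_{2n}=z(\phi)^np_0$ and $p_0=(1-e_0)/\beta\ne0$, the claim follows.

(ii) Take $\mathcal H=\mathbb R$, $A=a\,\mathrm{Id}$ with $a>0$, and $B=0$. Then

$$p_n=\frac{t_n+\sigma p_{n-1}}{1+\sigma+a},\qquad t_{n+1}=(1-\lambda)t_n+\lambda p_n.$$

As $a\to+\infty$, the matrix acting on $(t_n,p_{n-1})$ tends to $\operatorname{diag}(1-\lambda,0)$. For large $a$, it has a real eigenvalue smaller than $-1$. By the first equation, an associated eigenvector has a nonzero second component. □

## 5 Sums of several maximally monotone operators

Let $E$ be a closed subspace of a real Hilbert space $\mathcal G$, and let $L_i\colon\mathcal G\to\mathcal H_i$ be bounded and linear. Set $Lz=(L_1z,\dots,L_mz)$, and assume that $D=L(E)$ is closed. We consider the problem

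$$\text{find }\ \widetilde z\in\operatorname{zer}\Big(\sum_{i=1}^m\omega_iL_i^*\circ A_i\circ L_i+N_E\Big).\tag{5.1}$$

With variable inertia, the parallel method of [15, Proposition 4.1] reads

$$\begin{array}{l}\text{Initialization}\\ \left\lfloor\ t_0,p_{-1}\in\mathcal H,\quad x_0\in\operatorname{Argmin}_{z\in E}\|Lz-t_0\|\right.\\ \text{For }n=0,1,\dots\\ \left\lfloor\begin{array}{l}\text{For }i=1,\dots,m\\ \quad\left\lfloor\ p_{i,n}=J_{\gamma(1-\varepsilon_{i,n})A_i}\big((1-\varepsilon_{i,n})t_{i,n}+\varepsilon_{i,n}p_{i,n-1}\big)+a_{i,n}\right.\\ c_n\in\operatorname{Argmin}_{z\in E}\|Lz-p_n\|\\ t_{n+1}=t_n+\lambda_n\big(L(2c_n-x_n)-p_n\big)\\ x_{n+1}=x_n+\lambda_n(c_n-x_n).\end{array}\right.\end{array}\tag{5.2}$$

Call block $i$ *damped* if (1.3) holds, or if $\mu_i>0$, or if $\mathcal H$ is finite dimensional and $\sum_n\lambda_n\varepsilon_{i,n}=+\infty$.

**Proposition 5.1** *Suppose that (5.1) has a solution, and that Assumption 3.1 and conditions (ii) and (iii) of Proposition 3.8 hold with $b_n\equiv0$. Then there is a solution $\widetilde z$ with the following properties.*

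(i) *For every damped block $i$, $p_{i,n}\rightharpoonup L_i\widetilde z$.*

(ii) *If all blocks are damped, then $Lc_n\rightharpoonup L\widetilde z$. If (1.3) holds, then also $Lx_n\rightharpoonup L\widetilde z$.*

(iii) *If $\sum_i\omega_iL_i^*L_i$ is an isomorphism, the conclusions in (ii) become $c_n\rightharpoonup\widetilde z$ and $x_n\rightharpoonup\widetilde z$, respectively.*

*Proof.* We use the reduction of [15]. Since $L^*u\in E^\perp$ if and only if $u\in D^\perp$, a point $z\in E$ solves (5.1) if and only if $Lz\in\operatorname{zer}(A+N_D)$. We have $Lc_n=P_Dp_n$ and, by induction, $Lx_n=P_Dt_n$. So (5.2) is (3.1) with $B=N_D$.

Proposition 3.8 provides $\widetilde t\in F$ and $\widetilde p=L\widetilde z$, which gives (i). As $\widetilde t-\widetilde p\in D^\perp$, we have $P_D\widetilde t=P_D\widetilde p=L\widetilde z$, and (ii) follows from the weak continuity of $P_D$. For (iii), apply $(L^*L)^{-1}L^*$. □

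## 6 Application to convex minimization

We keep the setting of Section 5. Let $f_i\colon\mathcal H_i\to\,]-\infty,+\infty]$ be proper, lower semicontinuous and convex, and consider the problem

$$\underset{z\in E}{\text{minimize}}\ \ \sum_{i=1}^mf_i(L_iz).\tag{6.1}$$

With $\gamma=1$ and $A_i=\partial f_i/\omega_i$, the resolvents in (5.2) are the proximity operators of the functions $(1-\varepsilon_{i,n})f_i/\omega_i$.

**Corollary 6.1** *Suppose that (6.1) has a solution and that $0$ lies in the strong relative interior of $D-\operatorname{dom}f_1\times\cdots\times\operatorname{dom}f_m$. Under the assumptions of Proposition 5.1 on the parameters and errors, its conclusions hold with a solution $\widetilde z$ of (6.1).*

*Proof.* Under the qualification condition, the subdifferential of the objective, extended by $+\infty$ outside $E$, is $\sum_iL_i^*\circ\partial f_i\circ L_i+N_E$ [18, Theorem 2.8.3]. So (5.1) and (6.1) have the same solutions. □

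**Remark 6.2** Under the assumptions of Corollary 6.1, suppose that the spaces are finite dimensional and that $\sum_i\omega_iL_i^*L_i$ is invertible. Then $(c_n)$ converges to a minimizer for $\lambda_n\equiv2$ and any nonincreasing, nonsummable inertia sequences in $[0,1[$. No smoothness or strict convexity is needed. The necessity statements of Section 4 concern Problem (1.1); we do not claim them for the narrower classes (5.1) and (6.1).
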